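# A Sharp Threshold for Scalable Robust Consensus of Linear Multi-Agent Systems on Switching Undirected Networks under Input Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the LMI of Nguyen, Narikiyo and Kawanishi for consensus under sector-bounded input uncertainties is feasible, and what its infeasibility means. The networks are weighted and undirected, may switch arbitrarily fast, and have their nonzero Laplacian eigenvalues in a given interval with endpoint ratio $\kappa>1$. First, the LMI is shown to be feasible if and only if some common static gain achieves exponential consensus in root mean square, with constants independent of the number of agents. This happens exactly when the agent is stabilizable through the inputs whose sectors have relative radius below $\rho_*=2\sqrt\kappa/(\kappa+1)$. Next, strictly beyond this threshold, every such gain either fails to give consensus or admits transients that grow polynomially with the network size. Finally, for single integrators with relative radius $\rho<\rho_*$, the consensus value lies within $\rho/\sqrt{\rho_*^2-\rho^2}$ initial standard deviations of the average. This constant is optimal when $\kappa\ge3$ or $\rho\ge\rho_*^2$.

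## 1 Introduction

Consensus controllers for multi-agent systems (MASs) are attractive because one low-dimensional design can serve a network of any size, even when its links change over time [2]. In practice, however, each agent applies its command through an imperfect actuator of its own. It is therefore important to know how much actuator uncertainty such a design can tolerate.

Sector-bounded input nonlinearities were studied by Takaba [3] and by Nguyen, Narikiyo and Kawanishi [1]. In [1], the gain for an undirected network is computed from an LMI at the two extreme nonzero Laplacian eigenvalues. Robust coordination under such nonlinearities has more recently been treated in [4], and additive dynamic uncertainty on a fixed graph was treated in [5]. The LMI of [1] was proposed as a sufficient condition only. It uses a Lyapunov function of a special form and the same multiplier for all agents, so one would expect it to be conservative.

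Known converse results do not settle this point. Scaled small-gain tests are lossless against dynamic time-varying uncertainties [6, 7]. Here, in contrast, the actuators are memoryless and scalar, and the coupling must be a Laplacian with nonnegative weights. Moreover, consensus iterations can converge without admitting a quadratic Lyapunov function [8]. Loss of stability or performance with growing size is known for vehicle strings [9] and for high-order consensus on graphs whose connectivity deteriorates [10], whereas the spectral interval here stays fixed.

Another issue is the value on which the agents agree. The simulations in [1] show that it depends on the graph when the inputs are imperfect, and [11] studies how network perturbations distort agreement trajectories. To our knowledge, no sharp bound in terms of the sector and the Laplacian spectrum is available.

This paper asks whether anything actually happens to the network at the point where the LMI of [1] becomes infeasible. It makes three contributions. First, feasibility is characterized in closed form and is proved necessary and sufficient for the existence of a common static gain that gives size-independent exponential consensus on switching networks. Second, strictly beyond the threshold, any such gain that still gives consensus is shown to admit polynomially large transients. Third, the worst displacement of the consensus value of single integrators is computed exactly for $\kappa\ge3$, and it diverges at the same threshold for every $\kappa>1$.

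The number $\rho_*$ is classical. It is Kantorovich's constant, and it decides when the symmetrized product of two positive definite matrices must be positive definite [12, 13]. What is new is that graph Laplacians and scalar actuators can sustain the extremal configuration along a trajectory.

Throughout, $\otimes$ is the Kronecker product, $\mathrm{sym}(M)=M+M^T$, and $J=\mathbf 1_N\mathbf 1_N^T/N$. For states $x_1,\dots,x_N$, the average is $\bar x$, and the disagreement is
$$D(x)=\Big(\frac1N\sum_i\|x_i-\bar x\|^2\Big)^{1/2}.$$

## 2 Problem Setting

### 2.1 Graph Theory

The Laplacian $\mathcal L$ of a weighted undirected graph is a symmetric matrix with zero row sums and nonpositive off-diagonal entries. Its eigenvalues are $0=\lambda_1\le\lambda_2\le\dots\le\lambda_N$. Fix $0<\underline\lambda<\overline\lambda$, and let $\mathbb L_N$ be the set of Laplacians on $N\ge2$ nodes with $\underline\lambda\le\lambda_2$ and $\lambda_N\le\overline\lambda$. Put
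$$\kappa=\overline\lambda/\underline\lambda,\qquad \lambda_0=\sqrt{\underline\lambda\,\overline\lambda},\qquad \rho_*=\frac{2\sqrt\kappa}{\kappa+1},\qquad q=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

### 2.2 Problem Description

The agents and the control law are those of [1]:
$$\dot x_i=Ax_i+Bu_i,\qquad z=(\mathcal L(t)\otimes K)x,\qquad u_{i,k}=f_{i,k}(z_{i,k}),\tag{1}$$
with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$. The $k$th column of $B$ is $B_k$, and the $k$th row of $K$ is $K_k$. A network is called *admissible* if it satisfies the following assumptions.

- **A1:** $\mathcal L(t)\in\mathbb L_N$ is piecewise constant, with finitely many switches in each bounded interval.
- **A2:** Each $f_{i,k}$ is continuous and time-invariant, and $(f_{i,k}(z)-\delta_{k,1}z)(f_{i,k}(z)-\delta_{k,2}z)\le0$ for all $z$, where $\delta_{k,1}<\delta_{k,2}$ are given.

The center, radius and relative radius of the $k$th sector are
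$$s_k=\frac{\delta_{k,1}+\delta_{k,2}}2,\qquad r_k=\frac{\delta_{k,2}-\delta_{k,1}}2,\qquad \rho_k=\frac{r_k}{|s_k|}\in(0,\infty].$$
Thus the sector condition reads $|f_{i,k}(z)-s_kz|\le r_k|z|$. Let $\Delta_1,\Delta_2,S,R$ be the diagonal matrices with entries $\delta_{k,1},\delta_{k,2},s_k,r_k$, respectively.

The LMI of [1] asks for $X\succ0$, $Y$ and a diagonal $Z\succ0$ such that
$$\begin{bmatrix}\mathrm{sym}(AX+\lambda B\Delta_2Y)+\epsilon X& BZ+\frac\lambda2Y^T(\Delta_1-\Delta_2)\\ \big(BZ+\frac\lambda2Y^T(\Delta_1-\Delta_2)\big)^T&-Z\end{bmatrix}\preceq0,\qquad\lambda\in\{\underline\lambda,\overline\lambda\}.\tag{2}$$

For a given $K$, let $\Gamma_N(T)$ be the supremum of $D(x(T))/D(x(0))$ over all admissible networks of $N$ agents and all their solutions with $D(x(0))>0$.

**Definition 1.** The gain $K$ achieves *scalable robust consensus* with rate $\alpha>0$ if there is a constant $C$ such that $\Gamma_N(T)\le Ce^{-\alpha T}$ for all $N$ and all $T\ge0$.

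- **Design problem.** Decide when such a gain exists, and whether (2) then always provides one.

## 3 Scalable Robust Consensus Analysis and Design under Input Uncertainties

For a set $\mathcal I$ of inputs, let $B_{\mathcal I}$ consist of the columns $B_k$ with $k\in\mathcal I$. If $\mathcal I$ is empty, stabilizability of $(A,B_{\mathcal I})$ means that $A$ is Hurwitz.

**Theorem 1.** *Let $\mathcal R=\{k:\rho_k<\rho_*\}$. The following statements are equivalent.*

1. *The LMI (2) is feasible for some $\epsilon>0$.*
2. *The pair $(A,B_{\mathcal R})$ is stabilizable.*
3. *Some gain $K$ achieves scalable robust consensus.*

*In this case $K=YX^{-1}$ is such a gain, and the supremum of the feasible values of $\epsilon/2$ equals the supremum of the achievable rates $\alpha$.*

For a positive sector, $k\in\mathcal R$ means $\delta_{k,2}/\delta_{k,1}<q^2$, or equivalently
$$(\sqrt\kappa-1)\Big(\sqrt{\delta_{k,2}/\delta_{k,1}}-1\Big)<2.$$

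The proof needs two lemmas. The first describes large networks through a few types of agents. A *population model* consists of the following data.

- A finite set of types $a$ with masses $p_a>0$ summing to one. These define a mean $\mathbb E$ and the norm $(\mathbb E\|y\|^2)^{1/2}$.
- An operator $(Gy)_a=\sum_{a'\ne a}g_{aa'}(y_a-y_{a'})$, with $g_{aa'}\ge0$ and $p_ag_{aa'}=p_{a'}g_{a'a}$, whose spectrum on mean-zero functions lies in $[\underline\lambda,\overline\lambda]$.
- A partition of the types into *levels*. The mass-weighted average within levels is denoted by $Q$.
- Gains $d_k(a)\in[\delta_{k,1},\delta_{k,2}]$.

Its *averaged system* acts on functions $y$ that are constant on each level:
$$\dot y=Ay+\sum_kB_kK_k\,Q(d_k\,Gy).\tag{3}$$

**Lemma 1.** *Suppose all $Np_a$ are integers. Let $y$ solve (3), and let $T,\varepsilon>0$. Start $Np_a$ agents at $y_a(0)$ for each type $a$. Then there is an admissible network in which each of these agents is within $\varepsilon$ of $y_a(T)$ at time $T$.*

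**Proof.** *Step 1: linear gains.* Let $\Pi$ average over agents of the same type, and put $\mathcal L=G\Pi+\overline\lambda(I-\Pi)$, where $G$ acts on type-constant vectors.

The entry of $\mathcal L$ between agents of types $a\ne a'$ is $-g_{aa'}/(Np_{a'})$, which is symmetric and nonpositive. The entry between two agents of the same type is $(G_{aa}-\overline\lambda)/(Np_a)$. It is nonpositive because $G_{aa}$ is a Rayleigh quotient of $G$. The row sums vanish, and the spectrum consists of that of $G$ and copies of $\overline\lambda$. Hence $\mathcal L\in\mathbb L_N$.

Let $D_k$ be the diagonal matrix of the agents' gains $d_k(a)$. Conjugating by a permutation $\pi$ of the agents that preserves each level gives matrices $\mathcal L^\pi$ and $D_k^\pi$. Put
$$F^\pi=I\otimes A+\sum_kD_k^\pi\mathcal L^\pi\otimes B_kK_k.$$
The average $\bar F$ of the $F^\pi$ acts on level-constant vectors as the right side of (3).

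*Step 2: time-invariant actuators.* Fix $\eta\in(0,1)$. The matrices $\hat{\mathcal L}^\pi=(1-\eta)\mathcal L^\pi+\eta\lambda_0(I-J)$ have their nonzero eigenvalues in $(\underline\lambda,\overline\lambda)$. So there is $\vartheta_0\in(0,\eta]$ such that $e^\vartheta\hat{\mathcal L}^\pi\in\mathbb L_N$ whenever $|\vartheta|\le\vartheta_0$.

Take rationally independent frequencies $\omega_{i,k}$. By Kronecker's theorem, after multiplying them by a large common factor, the points $(\vartheta\omega_{i,k})_{i,k}$ with $|\vartheta|\le\vartheta_0$ are $\eta$-dense modulo $2\pi$. Define
$$f_{i,k}(z)=\big(s_k+r_k\sin(\omega_{i,k}\ln|z|)\big)z,\qquad f_{i,k}(0)=0.$$
These functions are globally Lipschitz and satisfy A2.

Multiplying the Laplacian by $e^\vartheta$ shifts the phase of each nonzero $z_{i,k}$ by $\vartheta\omega_{i,k}$. Given $x$ and $\pi$, we can therefore choose $\vartheta$ so that each such signal is multiplied by a gain within $r_k\eta$ of $(D_k^\pi)_{ii}$. With the Laplacian $e^\vartheta\hat{\mathcal L}^\pi$, the vector field of (1) at $x$ is then within $c_1\eta\|x\|$ of $F^\pi x$, where $c_1$ is independent of $\eta$ and $x$.

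*Step 3: fast switching.* Divide $[0,T]$ into steps of length $\tau$, and divide each step into equal slots, one for each $\pi$. In slot $\pi$, use the Laplacian that Step 2 gives for the state at the start of the step. This defines a signal satisfying A1, and
$$\|x(t+\tau)-e^{\tau\bar F}x(t)\|\le\big(c_1\eta\tau+c_2(\eta)\tau^2\big)\|x(t)\|$$
at the start $t$ of each step. By A2, $\|x(t)\|$ is bounded on $[0,T]$ independently of $\eta$ and $\tau$. Summing the errors gives
$$\|x(T)-e^{T\bar F}x(0)\|\le c_3\big(\eta+c_2(\eta)\tau\big),$$
with $c_3$ independent of $\eta$ and $\tau$. Choose first $\eta$ and then $\tau$ small. ∎

The second lemma builds a ladder of levels whose populations shrink geometrically while their states grow. For example, let $\underline\lambda=1$ and $\overline\lambda=9$, with mean state zero. An agent at $2^l$ is paired with an agent at $2^{l-1}$ for four fifths of the time, and with one at $2^{l+1}$ for the rest. Its Laplacian signal is $3\cdot2^l$ in the first case and $-3\cdot2^l$ in the second. Gains in the ratio $1:4$ therefore cancel its input on average.

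In general, let $g=(\overline\lambda-\underline\lambda)/2$. For $b>1$ and $d_k^\pm\in[\delta_{k,1},\delta_{k,2}]$, define
$$w_k^+=\frac{b\,d_k^+}{1+b},\qquad w_k^-=\frac{d_k^-}{1+b},\tag{4}$$
$$F(\zeta)=A+\sum_k\Big[w_k^+\big(\underline\lambda+g(1-\zeta^{-1})\big)+w_k^-\big(\underline\lambda+g(1-\zeta)\big)\Big]B_kK_k.\tag{5}$$
The matrix $F$ plays the role of the symbol in the transient analysis of Toeplitz matrices [14].

**Lemma 2.** *Let $b>1$ be rational, and let $\zeta\in\mathbb C$ satisfy $|\zeta|^2=b$. Suppose $F(\zeta)$ has an eigenvalue $\beta$ with real part $\sigma$.*

*(a) For every $T>0$, $\sup_N\Gamma_N(T)\ge e^{\sigma T}$.*

*(b) If $\sigma>0$, there is $\gamma>0$ such that $\sup_T\Gamma_N(T)\ge N^\gamma$ for all large $N$.*

**Proof.** Write $b=b_1/b_2$ with positive integers $b_1,b_2$. Fix a height $H\ge2$ and any $N\ge4Hb_1^H$. For $0\le l<H$, create *partner* types $(l,-)$ and $(l+1,+)$ with $b_1^{H-l}b_2^l$ agents each. Level $l$ consists of the types $(l,\pm)$, and their gains are $d_k^\pm$.

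Take two copies of this ladder, with separate levels. Put all remaining agents in one idle type, which forms its own level, is its own partner, and has gains $s_k$. If $a^*$ denotes the partner of $a$, set
$$(Gy)_a=\underline\lambda(y_a-\mathbb Ey)+g(y_a-y_{a^*}).$$
Partners have equal masses, so on mean-zero functions $G$ has only the eigenvalues $\underline\lambda$ and $\underline\lambda+2g=\overline\lambda$. This is a population model.

Consider states that are opposite on the two copies and zero on the idle type. They have mean zero and form an invariant subspace of (3). For $0<l<H$, the masses of $(l,+)$ and $(l,-)$ are in the ratio $b:1$, so
$$\dot y_l=Ay_l+\sum_kB_kK_k\Big[w_k^+\big(\underline\lambda y_l+g(y_l-y_{l-1})\big)+w_k^-\big(\underline\lambda y_l+g(y_l-y_{l+1})\big)\Big].$$
At each end only one of the two terms occurs, with $d_k^\pm$ in place of $w_k^\pm$.

Substitute $y_l=\zeta^lv_l$. Then $\dot v=Mv$ with $M$ block tridiagonal. For the norm $\max_l\|v_l\|$, we have $\|M\|\le c_0$, where $c_0\ge\max\{1,|\beta|\}$ is independent of $H$ and $N$.

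Start from $v_l(0)=\xi$ for all $l$, where $\xi$ is a unit eigenvector of $F(\zeta)$ for $\beta$. By induction, $(M^iv(0))_l=\beta^i\xi$ whenever $i\le l\le H-i$. Let $h$ be an integer with $2ec_0T\le h\le H/2$. For $h\le l\le H-h$ we obtain
$$\|v_l(T)-e^{\beta T}\xi\|\le2\sum_{i>h}\frac{(c_0T)^i}{i!}\le2^{1-h}.$$

The population of level $l$ multiplied by $|\zeta|^{2l}$ equals $(1+b)b_1^H$ on interior levels and is smaller at the ends. This bounds the amplification of the complex solution from below. Its real or imaginary part is amplified at least as much, so Lemma 1 gives
$$\Gamma_N(T)\ge\sqrt{\frac{H-2h+1}{H+1}}\,\big(e^{\sigma T}-2^{1-h}\big).\tag{6}$$

For (a), let $H\to\infty$ and then $h\to\infty$. For (b), take
$$h=\Big\lfloor\frac{\ln N}{4\ln b_1}\Big\rfloor,\qquad H=2h,\qquad T=\frac h{2ec_0}.$$
For large $N$ we have $4Hb_1^H\le N$, and the right side of (6) exceeds a fixed positive power of $N$. ∎

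**Proof of Theorem 1.** By a Schur complement, (2) is equivalent to
$$\Phi(\lambda):=\mathrm{sym}(AX+\lambda BSY)+\epsilon X+BZB^T+\lambda^2Y^TR^2Z^{-1}Y\preceq0\tag{7}$$
at the two endpoints. By convexity, (7) then holds on $[\underline\lambda,\overline\lambda]$.

*1 implies 3.* This is the Lyapunov argument of [1], which remains valid under switching. Put $P=X^{-1}$, $K=YP$, $\tilde x_i=x_i-\bar x$ and $V=\sum_i\tilde x_i^TP\tilde x_i$. Write $u_i=Sz_i+w_i$. By A2,
$$2\tilde x_i^TPBw_i\le\tilde x_i^TPBZB^TP\tilde x_i+z_i^TR^2Z^{-1}z_i.$$
Let $\xi_l\in\mathbb R^n$ be the components of $\tilde x$ in an orthonormal eigenbasis of $\mathcal L(t)$. Then
$$\dot V+\epsilon V\le\sum_{l\ge2}\xi_l^TP\Phi(\lambda_l)P\xi_l\le0.$$
Hence $\Gamma_N(T)\le(\|X\|\|X^{-1}\|)^{1/2}e^{-\epsilon T/2}$.

*2 implies 1.* Stabilizability gives $X\succ0$ with $\mathrm{sym}(AX)-B_{\mathcal R}B_{\mathcal R}^T\prec0$. Write $Z=\mathrm{diag}\{Z_k\}$. Let the $k$th row of $Y$ be $-\mathrm{sign}(s_k)Z_kB_k^T/(r_k\lambda_0)$ for $k\in\mathcal R$, and zero otherwise.

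At both endpoints, $\ell=\lambda/\lambda_0$ satisfies $1+\ell^2=2\ell/\rho_*$. An input $k\in\mathcal R$ therefore contributes to (7) the term
$$Z_k\Big(1+\ell^2-\frac{2\ell}{\rho_k}\Big)B_kB_k^T=-2\ell Z_k\Big(\frac1{\rho_k}-\frac1{\rho_*}\Big)B_kB_k^T.$$
For large $Z_k$ this is at most $-B_kB_k^T$. Every other input contributes $Z_kB_kB_k^T$. Taking those $Z_k$ and $\epsilon$ small gives (7).

*3 implies 2.* Choose
$$d_k^\pm=s_k\quad(k\in\mathcal R),\qquad d_k^\pm=s_k(1\mp\rho_*)\quad(k\notin\mathcal R).\tag{8}$$
These gains lie in their sectors, because $\rho_*|s_k|\le r_k$ for $k\notin\mathcal R$.

If $K$ achieves rate $\alpha$, Lemma 2(a) shows that for every rational $b>1$ all eigenvalues of $F(\sqrt b)$ have real part at most $-\alpha$. By continuity, this also holds for $b=q^2$. At that value,
$$\frac b{1+b}=\frac{1+\rho_*}2,\qquad\underline\lambda+g(1-q^{-1})=\lambda_0,\qquad\underline\lambda+g(1-q)=-\lambda_0.$$
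For $k\notin\mathcal R$ we get $w_k^+=w_k^-$, so these inputs drop out of (5). Consequently
$$F(q)=A+\lambda_0\rho_*\sum_{k\in\mathcal R}s_kB_kK_k\tag{9}$$
is Hurwitz, and $(A,B_{\mathcal R})$ is stabilizable.

Finally, the same argument shows that $(A+\alpha'I,B_{\mathcal R})$ is stabilizable for every $\alpha'\in(0,\alpha)$. Applying "2 implies 1" to this pair solves (2) for $A$ with $\epsilon>2\alpha'$. Together with the first step, this proves the claim on rates. ∎

**Remark 1.** Switching is essential for the necessity. Suppose the graph is fixed, $(A,B)$ is stabilizable, and all $\delta_{k,1}\ge\delta>0$. Choose $P\succ0$ and $\epsilon>0$ with $\mathrm{sym}(PA)-PBB^TP\preceq-\epsilon P$, and put $K=-B^TP/(2\delta\underline\lambda)$. The standard function $V=x^T(\mathcal L\otimes P)x$ then satisfies
$$\dot V\le x^T\big(\mathcal L\otimes\mathrm{sym}(PA)-\underline\lambda^{-1}\mathcal L^2\otimes PBB^TP\big)x\le-\epsilon V,$$
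however wide the sectors are. Thus (2) is conservative for fixed graphs and exact for switching ones.

**Remark 2.** Theorem 1 concerns the existence of a gain. It does not assert that every successful gain arises from a solution of (2).

The next theorem describes what happens strictly beyond the threshold.

**Theorem 2.** *Let $\mathcal R'=\{k:\rho_k\le\rho_*\}$, and suppose $(A,B_{\mathcal R'})$ is not stabilizable. Then for every gain $K$ at least one of the following holds.*

*(a) Consensus fails in an admissible network of two agents with a fixed graph and linear actuators.*

*(b) There is $\gamma>0$ such that $\sup_T\Gamma_N(T)\ge N^\gamma$ for all large $N$.*

**Proof.** Use (8) with $\mathcal R'$ in place of $\mathcal R$. All gains are now interior to their sectors. Compute $w_k^\pm$ from (4) at $b=q^2$, and keep these numbers fixed. Then $F$ is holomorphic on $\mathbb C\setminus\{0\}$. For every $\zeta$ in some open neighborhood $\mathcal U$ of $q$, the same $w_k^\pm$ arise from $b=|\zeta|^2$ and slightly changed gains that remain in their sectors.

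By (9), with $\mathcal R'$ in place of $\mathcal R$, the matrix $F(q)$ has an eigenvalue $\beta_0$ with $\mathrm{Re}\,\beta_0\ge0$. Put $\varphi(\beta,\zeta)=\det(\beta I-F(\zeta))$.

Suppose first that $\varphi(\beta_0,\cdot)$ vanishes identically. Then $\beta_0$ is an eigenvalue of
$$F(1)=A+\underline\lambda\sum_k(w_k^++w_k^-)B_kK_k.$$
Each $w_k^++w_k^-$ is a convex combination of $d_k^+$ and $d_k^-$, so it lies in its sector. Join two agents having these linear gains by an edge of weight $\underline\lambda/2$. Their difference has system matrix $F(1)$, which gives (a).

Otherwise, $q$ is an isolated zero of $\varphi(\beta_0,\cdot)$. By Rouché's theorem, $\varphi(\beta_0+\eta,\cdot)$ has a zero in $\mathcal U$ for small $\eta>0$. The set of $\zeta\in\mathcal U$ for which $F(\zeta)$ has an eigenvalue with positive real part is thus nonempty, and it is open. It contains a point with $|\zeta|^2$ rational, so Lemma 2(b) gives (b). ∎

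We now turn to the consensus value. Take single integrators, $A=0$, $B=1$, $K=-1$, with a sector $0<\delta_1<\delta_2$ of relative radius $\rho$. Let $\mathcal W$ be the supremum of
$$|x_\infty-\bar x(0)|\,/\,D(x(0))$$
over all $N$, all admissible networks, and all solutions with $D(x(0))>0$ that converge to a common value $x_\infty$.

**Theorem 3.** *If $\rho<\rho_*$, every solution converges to a common value, and*
$$\mathcal W\le\Theta:=\frac{\rho}{\sqrt{\rho_*^2-\rho^2}}.\tag{10}$$
*Equality holds if, in addition, $\kappa\ge3$ or $\rho\ge\rho_*^2$. If $\rho\ge\rho_*$, then $\mathcal W=\infty$.*

**Proof.** Rescale so that the center of the sector is $1$ and $\underline\lambda=1$. Assume $\rho<\rho_*$ until the last paragraph.

*Step 1: upper bound.* Use the inner product $N^{-1}\sum_ix_iy_i$. Write $\tilde x=x-\bar x\mathbf 1_N$ and $\dot x=-\mathcal L\tilde x+w$, where $\|w\|\le\rho\|\mathcal L\tilde x\|$. On mean-zero vectors, $(\mathcal L-I)(\kappa I-\mathcal L)\succeq0$. Hence
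$$(\kappa+1)\langle\tilde x,\mathcal L\tilde x\rangle\ge\|\mathcal L\tilde x\|^2+\kappa\|\tilde x\|^2\ge2\sqrt\kappa\,\|\tilde x\|\|\mathcal L\tilde x\|.$$
It follows that $\dot D\le-\rho_*\|\mathcal L\tilde x\|+\|w-\bar w\mathbf 1_N\|$ while $D>0$. In particular, $\dot D\le-(\rho_*-\rho)D$.

Also $\dot{\bar x}=\bar w$, and the Cauchy–Schwarz inequality gives
$$|\bar w|+\Theta\|w-\bar w\mathbf 1_N\|\le\sqrt{1+\Theta^2}\,\|w\|\le\Theta\rho_*\|\mathcal L\tilde x\|.$$
Thus $|\dot{\bar x}|\le-\Theta\dot D$. Integration proves convergence and (10).

*Step 2: parameters of an extremal ladder.* Put
$$\nu=\frac{\kappa+1}2,\qquad\mu=\frac\kappa\nu,\qquad\phi=\frac\rho{\rho_*^2},$$
so that $\rho_*^2=\mu/\nu$ and $\mu>1$. We choose a real number $h$ and a height $H$.

If $\phi\ge1$, take $h=\nu$ and $H=\infty$. Here $\phi<1/\rho_*<\nu$.

If $\phi<1$ and $\kappa\ge3$, consider $h_l=\phi/\tanh(l^{-1}\operatorname{artanh}\phi)$. This sequence increases from $h_1=1$ to infinity, and concavity of $\tanh$ gives $h_{l+1}/h_l\le(l+1)/l$. Let $H$ be the largest index with $h_H\le\nu$, and put $h=h_H$. Since $h_2\le2\le\nu$, we have $H\ge2$. Therefore $h>2\nu/3\ge\nu/\mu$.

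In both cases $\rho_*^{-2}\le h\le\nu$ and $h>\phi$. Define
$$\chi=\frac{h-\rho_*^{-2}}{h-1}\in[0,1),\qquad U_l=\frac1{1+\phi}\Big(\frac{h+\phi}{h-\phi}\Big)^l.$$
For $h=\nu$ we have $\chi=1/\mu$. For finite $H$ we have $U_H=1/(1-\phi)$.

*Step 3: masses.* Arrange the types in the path
$$(0,-),\ (1,+),\ (1,-),\ (2,+),\ \dots,$$
ending with $(H,+)$ if $H$ is finite. Levels and partners are as in Lemma 2. Let $Q'$ be the mass-weighted average over each pair of partners. On type $(l,\pm)$ define
$$U=U_l,\qquad\xi=U_l-1,\qquad v=\pm\phi U_l.$$
Then $\xi=v$ on the end levels, $|\xi|<|v|$ elsewhere, and $h\xi-v$ is constant on each pair.

The function $v-\xi$ has opposite signs on the two types of an interior level, and $v-\chi\xi$ has opposite signs on partners. Proceeding along the path, we can therefore choose positive masses such that
$$Q(v-\xi)=0,\qquad Q'(v-\chi\xi)=0.\tag{11}$$

If $H=\infty$, then $p_{(l,-)}/p_{(l,+)}\to(\phi-1)/(\phi+1)$, and the ratio of consecutive terms $p_{(l,+)}U_l^2$ tends to
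$$\frac{(\phi-1)(\nu+\phi)(\mu\phi+1)}{(\phi+1)(\nu-\phi)(\mu\phi-1)}.$$
The denominator exceeds the numerator by $2\nu\phi(1-\rho^2/\rho_*^2)>0$. So in either case the masses can be normalized, with $\mathbb EU^2<\infty$.

By (11), $\mathbb Ev=\mathbb E\xi=\chi\mathbb E\xi$, so both means vanish. Also $\mathbb E(v\xi)=\mathbb E\xi^2$. The functions $v-\chi\xi$ and $h\xi-v$ are orthogonal, which gives
$$\mathbb Ev^2=(h+\chi-h\chi)\mathbb E\xi^2=\rho_*^{-2}\mathbb E\xi^2.$$
On the other hand, $\mathbb Ev^2=\phi^2(1+\mathbb E\xi^2)$. Hence $\mathbb E\xi^2=\Theta^2$.

*Step 4: coupling.* Define
$$G=\mu\chi(I-\mathbb E)+\mu(h-\chi)(I-Q')+(\nu-\mu h\chi)(I-Q).$$
The product $h\chi$ increases with $h$ and equals $\nu/\mu$ at $h=\nu$, so all three coefficients are nonnegative. From (11) and the constancy of $h\xi-v$ on pairs,
$$(I-Q')\xi=\frac{v-\chi\xi}{h-\chi},\qquad(I-Q')v=h(I-Q')\xi.$$
Consequently,
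$$G\xi=\mu v,\qquad Gv=2\nu v-\nu\xi.\tag{12}$$

We claim that the spectrum of $G$ on mean-zero functions lies in $[1,\kappa]$. If $h=\nu$, then $G=(I-\mathbb E)+(\kappa-1)(I-Q')$, and the claim holds for any choice of masses.

If $h<\nu$, then $H$ is finite, and $G_0=G-\mu\chi(I-\mathbb E)$ is tridiagonal with negative entries next to the diagonal. By Sturm's oscillation theorem [15], such a matrix has simple real eigenvalues, and the eigenvector of the $i$th smallest has exactly $i-1$ sign changes.

By (12), $\nu\xi-v$ and $\mu v-\xi$ are eigenvectors of $G$ with eigenvalues $1$ and $\kappa$. They have mean zero, so they are also eigenvectors of $G_0$. The first increases strictly along the path, and the second alternates in sign. They therefore belong to the second smallest and the largest eigenvalue of $G_0$. This proves the claim.

*Step 5: trajectory.* Give type $(l,\pm)$ the gain $d=1\mp\rho$. Then
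$$Q(d\,G\xi)=\mu Q(v-\rho|v|)=\mu(1-\rho\phi)\xi-\mu\rho\phi.$$
Since $\rho\phi/(1-\rho\phi)=\Theta^2$, the averaged system $\dot y=-Q(d\,Gy)$ has the solution
$$y(t)=\Theta^2(1-e^{-\alpha t})+e^{-\alpha t}\xi,\qquad\alpha=\mu(1-\rho\phi)>0.\tag{13}$$
Its mean moves by $\Theta^2$, and its initial disagreement is $\Theta$.

*Step 6: finite networks.* Fix $T$. If $H=\infty$, keep only the types up to $(H',+)$ and renormalize the masses. Pairs remain intact. Since $\mathbb EU^2<\infty$, the mean of $\xi$ and the contribution of the top level to $\mathbb EU^2$ tend to zero as $H'\to\infty$. Thus (13) satisfies the truncated averaged system with a residual tending to zero in norm. The operator $Q\,d\,G$ has norm at most $2\kappa$, so the solution error on $[0,T]$ tends to zero by Gronwall's inequality.

In the finite model, replace $G$ by $(1-\eta)G+\eta\lambda_0(I-\mathbb E)$ with $\eta$ small. Then replace the masses by sufficiently close rational ones, recomputing $\mathbb E$, $Q$ and $Q'$. The spectral condition is preserved, and the solution on $[0,T]$ changes arbitrarily little.

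Lemma 1 now gives admissible networks whose means and disagreements at times $0$ and $T$ are arbitrarily close to those of (13). By Step 1, the displacement after time $T$ is at most $\Theta D(x(T))$. Hence $\mathcal W\ge\Theta(1-2e^{-\alpha T})$, and letting $T\to\infty$ proves equality in (10).

Finally, a sector with $\rho\ge\rho_*$ contains every concentric sector with relative radius in $[\rho_*^2,\rho_*)$. The exact values for those sectors are unbounded, so $\mathcal W=\infty$. ∎

**Remark 3.** When $\kappa<3$ and $\rho<\rho_*^2$, the bound (10) holds, but we have not proved that it is optimal.

## 4 Numerical Example

Consider the room temperature model of [1], with transfer function $a/(s(T_0s+1))$ and realization
$$A=\begin{bmatrix}0&1\\0&-1/T_0\end{bmatrix},\qquad B=\begin{bmatrix}0\\a/T_0\end{bmatrix},\qquad a,T_0>0.$$
The pair is controllable and $A$ is not Hurwitz. By Theorem 1, the LMI (2) is feasible exactly when $\rho<\rho_*$. All numbers below are evaluations of the formulas in Section 3.

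### 4.1 Consensus under Input Constraints

Saturation corresponds to the sector $[0,1]$, for which $\rho=1>\rho_*$. Hence (2) is infeasible for every $\epsilon>0$. In particular, the gain reported in [1] for the saturated three-room path cannot come from an exact solution of that LMI. This does not contradict the convergence seen in the simulation there.

### 4.2 Consensus under Input Uncertainties

The sector $[0.7,1.2]$ used in [1] has $\rho=5/19$. The LMI is then feasible exactly when
$$\kappa<\Big(\frac{\sqrt{12}+\sqrt7}{\sqrt{12}-\sqrt7}\Big)^2\approx55.74.$$

With $K=-[1,\ T_0]$, the variable $x_{i,1}+T_0x_{i,2}$ is a single integrator up to a time scaling. For rooms initially at rest, it has the same initial and final values as the temperature, so Theorem 3 applies.

As reference intervals, take those of unweighted paths on $M$ nodes, for which $\kappa=\cot^2(\pi/2M)$ and $\rho_*=\sin(\pi/M)$. The last column below is the worst case over all admissible networks with the given spectral interval.

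| $M$ | $\kappa$ | $\rho_*$ | LMI (2) | $\mathcal W$ |
|---|---|---|---|---|
| 3 | 3 | 0.866 | feasible | 0.319 |
| 6 | 13.93 | 0.500 | feasible | 0.619 |
| 11 | 48.37 | 0.282 | feasible | 2.616 |
| 12 | 57.70 | 0.259 | infeasible | $\infty$ |

For the interval in the last row, no gain in (1) achieves scalable robust consensus. By Remark 1, a suitable gain does exist if the graph is held fixed.

## 5 Conclusion

The LMI of [1] has been shown to be an exact synthesis test for size-independent exponential consensus by a common static gain on switching undirected networks. First, it is feasible precisely when the inputs with relative sector radius below $2\sqrt\kappa/(\kappa+1)$ stabilize the agent. Second, strictly beyond this threshold, any gain that still gives consensus admits polynomially large transients. Third, the worst displacement of the consensus value of single integrators diverges at the same threshold, and its exact value has been found for $\kappa\ge3$.

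The worst cases constructed here use dense weighted graphs and arbitrarily fast switching. It remains open how the threshold changes under a degree bound or a prescribed dwell time, and whether dynamic protocols can exceed it.
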